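# MARKOV DECISION PROCESSES WITH TOTAL COST CRITERIA: HOW MANY STATIONARY POLICIES MAKE AN OCCUPATION MEASURE?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Markov decision processes (MDPs) with a countable state space and the total cost criterion. We ask how many randomized stationary policies must be mixed, by one initial lottery, to reproduce the occupation measure of a given transient policy. One is known to suffice when the expected lifetime is finite, but not in general. We prove that two suffice, with any prescribed weights, when the policy terminates almost surely, and more generally when its invariant σ-field is purely atomic. Two also suffice for every transient policy on a one-dimensional lattice with bounded jumps. Without such hypotheses there is no bound. We construct a transient MDP, which can be placed on $\mathbb N^2$ with bounded jumps, that has for every $k$ an occupation measure requiring exactly $k$ stationary policies. It also has an occupation measure that no countable mixture of stationary policies reproduces.

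**Keywords:** Markov decision processes, countable state space, total cost criterion, transient policies, occupation measures, mixed policies.

## 1 Introduction

The linear programming approach to constrained MDPs replaces a policy by its occupation measure, the expected number of uses of each action in each state. Altman [1] compared the set $\mathbf L(\beta)$ of all occupation measures with the set $\mathbf L_{U_S}(\beta)$ of those of stationary policies. In absorbing MDPs the two sets coincide, so $\mathbf L_{U_S}(\beta)$ is convex. In transient MDPs every occupation measure lies above a stationary one, but Feinberg and Sonin [8] showed that it need not be a stationary one. Theorem 5.2 of [1] does not say whether $\mathbf L_{U_S}(\beta)$ is then convex. The class of mixed stationary policies is defined in [1], but is not studied there in its own right. This suggests our question: *can the gap between the two sets be filled by mixing a few stationary policies, and how many are needed?*

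The closest results known to us concern finite expected lifetimes. Piunovskiy and Zhang [11] proved, for Borel models, that every occupation measure of finite total mass belongs to a stationary policy. Dufour and Prieto-Rumeau [4] treat absorbing models on measurable spaces. Splitting a stationary policy into deterministic ones was studied by Feinberg and Rothblum [7]. Finite mixtures that match or dominate finitely many costs appear in [5, 7, 11], with a number of components that grows with the number of costs. Ornstein [10] and Kiefer, Mayr, Shirmohammadi and Totzke [9] obtained nearly optimal stationary policies for a single objective. Here the expected lifetime may be infinite, and we match the whole occupation measure, hence all costs at once.

The answer depends on how the process can escape to infinity. Suppose that a transient policy terminates almost surely or, more generally, has a purely atomic invariant σ-field. We show that it is equivalent to a lottery between two stationary policies, with odds that may be fixed in advance (Theorem 5.1). The same holds for every transient policy if the state space has cuts of bounded size, as for a single queue with bounded batches. No compactness or continuity is assumed. The number two cannot be lowered, even for a terminating policy in a transient birth-and-death MDP.

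We then construct a transient MDP on a tree, with a continuum of escape routes. It has a segment $\rho_\alpha$, $0\le\alpha\le1$, of occupation measures such that $\rho_\alpha$ is a mixture of stationary ones with weights $\lambda_j$ exactly when all $\lambda_j\le\alpha$ (Theorem 6.1). Thus $\lceil1/\alpha\rceil$ policies are needed for $\alpha>0$, and uncountably many for $\alpha=0$. The example embeds in $\mathbb N^2$. For lattice models with bounded jumps, two policies therefore suffice in dimension one, while countably many may fail in dimension two.

Several classical ideas enter the proofs. Lemma 4.2 adapts the filling scheme of Chacon and Ornstein [2] and Rost [12], and the auxiliary Lemma 3.3 is a criterion of the same kind as that of [12]. The exit laws of Section 3 imitate the Royden compactification of a network, see Soardi [13]. The last step of Theorem 5.1 is the category argument by which Erdős [6] wrote every real number as a sum of two Liouville numbers. The tree example is built on rejection sampling.

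## 2 The model

Let $\mathbf X$ be a countable state space. At state $x$ the actions form a nonempty standard Borel space $\mathsf A(x)$, and $\mathcal K=\{(x,a):a\in\mathsf A(x)\}$. The transition probabilities $\mathcal P_{xay}$ are measurable in $a$, with $\sum_y\mathcal P_{xay}\le1$. With the remaining probability the process *terminates*: it moves forever to a cemetery, where all functions are set to zero. (Our $\mathbf X$ is the set $\mathbf X'$ of [1].) The initial distribution $\beta$ is fixed.

Policies may depend on the history and on auxiliary randomization, including an initial lottery. The auxiliary randomization creates no new occupation measures, by the construction of Derman and Strauch [3]; see [1, Theorem 2.1]. A *stationary* policy $w\in U_S$ draws its action from a fixed law $w_x$ at every visit to $x$.

For a finite initial measure $\nu$ and a policy $u$, put
$$f^T(\nu,u)=\sum_{t=1}^TP^u_\nu\big((X_t,A_t)\in\cdot\,\big),\qquad f(\nu,u)=\lim_{T\to\infty}f^T(\nu,u).$$
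The policy is *transient* if $f(\nu,u)$ gives finite mass to each state. The MDP is *transient* if all policies are transient from $\beta$. The sets $\mathbf L(\beta)$ and $\mathbf L_{U_S}(\beta)$ consist of the measures $f(\beta,u)$ of all policies and of stationary policies, respectively.

For a measure $\xi$ on $\mathcal K$ we write $|\xi|$ for its mass and $\langle\xi,c\rangle=\int c\,d\xi$, and similarly for measures on $\mathbf X$. Set
$$\bar\xi(x)=\xi(x,\mathsf A(x)),\qquad \xi\mathcal P(y)=\int_{\mathcal K}\mathcal P_{xay}\,d\xi,\qquad \operatorname{div}\xi=\bar\xi-\xi\mathcal P.$$
Let $\mathbf Q(\nu)$ be the set of measures with $\bar\xi=\nu+\xi\mathcal P<\infty$. It contains $f(\nu,u)$ for every transient $u$.

Given $\xi$ with $\bar\xi<\infty$, let $w(\xi)$ be a stationary policy with $w_x=\xi(x,\cdot)/\bar\xi(x)$ wherever $\bar\xi(x)>0$. Let $P^\xi$ be its transition matrix, with the rows where $\bar\xi(x)=0$ replaced by zero. For a substochastic matrix $R$ put $G[R]=\sum_{n\ge0}R^n$, and write $G^\xi=G[P^\xi]$. A state $y$ is *accessible* from $\nu$ under $R$ if $\nu G[R](y)>0$. Functions on $\mathbf X$ multiply measures on $\mathcal K$ state by state, and $0/0=0$.

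**Lemma 2.1** *(Green functions)* Let $\nu$ be a finite measure.

(i) $\nu G[R](y)\le|\nu|\,G[R](y,y)$. If $\nu G[R](y)<\infty$, then $\nu G[R]R^n(y)\to0$.

(ii) Suppose that $\liminf R_n\ge R$ entrywise, that $y$ is accessible from $\nu$ under $R$, and that $\sup_n\nu G[R_n](y)<\infty$. Then $\limsup_nG[R_n](y,y)<\infty$.

(iii) If $\xi\in\mathbf Q(\nu)$, then $g=\bar\xi-\nu G^\xi$ satisfies $g=gP^\xi\ge0$. Moreover $f(\nu,w(\xi))=(\nu G^\xi/\bar\xi)\,\xi\le\xi$.

(iv) If $\xi=f(\nu,u)$ with $u$ transient, then every $y$ with $\bar\xi(y)>0$ is accessible from $\nu$ under $P^\xi$, and $G^\xi(y,y)<\infty$ for all $y$.

**Proof:** The number $\nu G[R](y)$ equals $G[R](y,y)$ times the mass of the trajectories that visit $y$. Also, $\nu G[R]R^n(y)$ is a tail of the series defining it. This gives (i). In (ii), one path to $y$ of positive probability under $R$ keeps the visiting mass under $R_n$ away from zero for large $n$.

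Iterating $\bar\xi=\nu+\bar\xi P^\xi$ gives (iii), as in [1, Lemma 3.1]. Finally, a finite state path of positive probability under $u$ has positive probability under $P^\xi$. Together with (ii) and (iii) this gives (iv), since $G^\xi(y,y)=1$ when $\bar\xi(y)=0$. ■

**Lemma 2.2** *(Approximation from below)* If $u$ is transient from $\nu$, then for every $T$ there is $w\in U_S$ with $f^T(\nu,u)\le f(\nu,w)\le f(\nu,u)$.

**Proof:** Let $\sigma=f^T(\nu,u)$, and let $\mu$ be the law of $X_{T+1}$ on $\mathbf X$. Then $\tau=f(\nu,u)-\sigma$ lies in $\mathbf Q(\mu)$, so $\tau'=f(\mu,w(\tau))\le\tau$. The measure $\xi=\sigma+\tau'$ is the occupation measure of the policy that switches from $u$ to $w(\tau)$ after time $T$. It suffices to show that $g=\bar\xi-\nu G^\xi$ vanishes.

Write $P^\xi=R+R'$, where
$$R_{xy}=\bar\tau'(x)P^\tau_{xy}/\bar\xi(x),\qquad R'_{xy}=\bar\sigma(x)P^\sigma_{xy}/\bar\xi(x).$$
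Then $|gR'|\le|\sigma|<\infty$, and $gR^n\le\bar\tau'(P^\tau)^n\to0$ by Lemma 2.1(i). Iterating $g=gR'+gR$ therefore gives $g\le gR'G^\xi$. The right side is finite by Lemma 2.1(i) and (iv). Hence
$$g=g(P^\xi)^n\le gR'G^\xi(P^\xi)^n\to0.\qquad\blacksquare$$

## 3 Flows and exit laws

In Sections 3 and 4 we fix a transient policy $u$ and put $\rho=f(\beta,u)$. Choose $r:\mathbf X\to(0,\infty)$ with $\langle\bar\rho,r\rangle<\infty$. Let $\mathcal B$ be the Banach space $L^1(r\rho)$, where a density $h$ is identified with $h\rho$, so that $\|h\rho\|=\int r|h|\,d\rho$.

If $0\le\xi_n\le C\rho$ and $\xi_n\to\xi$ in $\mathcal B$, dominated convergence gives
$$\langle\xi_n,c\rangle\to\langle\xi,c\rangle\ \ \big(c\in L^1(\rho)\big),\qquad \xi_n\mathcal P\to\xi\mathcal P,\qquad \liminf P^{\xi_n}\ge P^\xi,\tag{1}$$
the last two entrywise.

For bounded $v:\mathbf X\to\mathbb R$ put $\Delta v(x,a)=v(x)-\sum_y\mathcal P_{xay}v(y)$. Let $\mathcal V$ be the space of bounded $v$ with $\Delta v\in L^1(\rho)$.

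**Definition 3.1** *(Flows)* A *flow* is a measure $\xi$ such that $0\le\xi\le C\rho$ for some $C$ and $\operatorname{div}\xi\in\ell^1(\mathbf X)$. Its *flux at infinity* is
$$J_\xi(v)=\langle\operatorname{div}\xi,v\rangle-\langle\xi,\Delta v\rangle,\qquad v\in\mathcal V.$$
Inequalities between fluxes are understood on nonnegative $v$. We write $\xi\preceq\xi'$ if $\xi\le\xi'$ and $J_\xi\le J_{\xi'}$.

The flux is linear in $\xi$. We shall twice use the following *stopped rule* $[\xi,m]$, defined for a finite function $m\ge\bar\xi$. At each visit to $x$, it continues according to $w(\xi)$ with probability $\bar\xi(x)/m(x)$, and otherwise stops. Its matrix $R$ satisfies $R\le P^\xi$ and $mR=\xi\mathcal P$. Started from $\nu$, it has occupation measure $(\nu G[R]/m)\,\xi$.

**Lemma 3.1** *(Properties of the flux)*

(i) A bounded $v$ belongs to $\mathcal V$ as soon as one of $(\Delta v)^+$, $(\Delta v)^-$ is $\rho$-integrable.

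(ii) Let $\xi\le C\rho$ be the occupation measure of a policy run from a finite initial measure until a stopping time $S\le\infty$. Then $\xi$ is a flow. For $v\in\mathcal V$, the sequence $v(X_{t\wedge S})$ converges almost surely, and $J_\xi(v)=E[\lim_tv(X_t);\,S=\infty]$. In particular $J_\xi\ge0$.

(iii) A flow of finite mass has $J_\xi=0$.

(iv) A flow with $\bar\xi(P^\xi)^n\to0$ pointwise has $J_\xi\ge0$.

**Proof:** Under any policy, $v(X_{t\wedge S})+\sum_{i<t\wedge S}\Delta v(X_i,A_i)$ is a martingale. Taking the policy $u$ and $S=\infty$ shows that $\langle f^T(\beta,u),\Delta v\rangle$ is bounded in $T$. This proves (i).

In (ii) the martingale is dominated by an integrable variable, so it converges almost surely and in mean. Moreover $\operatorname{div}\xi$ is the initial measure minus the law of $X_S$ on $\{S<\infty\}$. The formula follows. Part (iii) is Fubini's theorem.

For (iv), put $\mu=\operatorname{div}\xi$ and $m=\bar\xi+\mu^-$. The matrix $R$ of $[\xi,m]$ satisfies $m=\mu^++mR$ and $mR^n\le\bar\xi(P^\xi)^n\to0$. Hence $m=\mu^+G[R]$. So $\xi$ is the occupation measure of this rule started from $\mu^+$, and (ii) applies. ■

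Give $\{v\in\mathcal V:0\le v\le1\}$ the topology induced by the map $v\mapsto(v,\Delta v)$ into $[0,1]^{\mathbf X}\times L^1(\rho)$. This topology is separable, and every $J_\xi$ is continuous for it. Fix a dense sequence $(v_j)$ and put
$$\phi=(v_1,v_2,\dots):\mathbf X\to[0,1]^{\mathbb N}.$$
An inequality between fluxes need only be checked on the $v_j$.

In the situation of Lemma 3.1(ii), let $\phi_\infty=\lim_t\phi(X_t)$, with $\phi_\infty=0$ on trajectories that stop or terminate. We call the law $\theta_\xi$ of $\phi_\infty$ the *exit law*. Consider the following assumptions.

- **(A1)** The shift-invariant σ-field of the state process is purely atomic under $P^u_\beta$.
- **(A2)** *(Bounded cuts)* There are an integer $b$ and finite sets $\Lambda_n\uparrow\mathbf X$ such that, for each $n$, at most $b$ states outside $\Lambda_n$ can be reached from $\Lambda_n$ in one step.

If $u$ terminates almost surely, the invariant σ-field is trivial, so (A1) holds. Assumption (A2) holds if $\mathbf X\subset\mathbb Z\times F$ with $F$ finite and the jumps of the first coordinate are bounded.

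**Lemma 3.2** *(Exit laws)*

(i) If $g$ is a polynomial in finitely many coordinates with $g(0)=0$, then $g\circ\phi\in\mathcal V$ and $J_\xi(g\circ\phi)=\int g\,d\theta_\xi$.

(ii) Under (A1) or (A2), $\theta_\rho$ is purely atomic.

**Proof:** (i) On the cube, $g$ is a difference of convex polynomials vanishing at $0$, so we may assume it convex. Jensen's inequality and the Lipschitz property give
$$\Delta(g\circ\phi)(x,a)\le g(\phi(x))-g\Big(\sum_y\mathcal P_{xay}\phi(y)\Big)\le C\sum_{j\le k}|\Delta v_j(x,a)|$$
for some $C$ and $k$. Now apply Lemma 3.1(i) and (ii).

(ii) The variable $\phi_\infty$ is shift-invariant, which settles the case (A1). Assume (A2). Almost every nonterminating trajectory visits each state finitely often. For large $n$ it therefore first leaves $\Lambda_n$ through one of at most $b$ given states, at a time that tends to infinity with $n$. If $b+1$ such trajectories had distinct limits $\phi_\infty$, they would leave $\Lambda_n$ through distinct states for large $n$. So $\theta_\rho$ is carried by $0$ and at most $b$ other points. ■

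**Lemma 3.3** *(Realizing a flow)* Let $\tau\in\mathbf Q(\nu)$ be a flow with $J_\tau\ge0$. Suppose that $\tau\ge\epsilon\rho$ and $\nu\ge\epsilon\beta$ for some $\epsilon>0$. Then $\tau=f(\nu,u')$ for some policy $u'$.

**Proof:** *Step 1: approximation by finite measures.* Let $\Gamma\subset\mathcal B\times\ell^1(\mathbf X)$ be the convex set of pairs $(\zeta,\operatorname{div}\zeta+\mu)$, where $0\le\zeta\le\tau$, $|\zeta|<\infty$ and $0\le\mu\in\ell^1(\mathbf X)$. We claim that $(\tau,\nu)$ lies in the closure of $\Gamma$.

Otherwise, separation and Lemma 3.1(iii) give a function $c$ with $|c|\le Cr$ and a bounded $v$ such that
$$\langle\tau,c\rangle-\langle\nu,v\rangle>\sup_{\zeta,\mu}\big[\langle\zeta,c-\Delta v\rangle-\langle\mu,v\rangle\big].$$
Since the supremum is finite, $v\ge0$ and the supremum equals $\langle\tau,(c-\Delta v)^+\rangle$. As $\tau\ge\epsilon\rho$, the function $(\Delta v)^-$ is $\rho$-integrable, so $v\in\mathcal V$. The displayed inequality then gives $J_\tau(v)<0$, a contradiction.

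*Step 2: approximation by stopped policies.* By Step 1 there are finite measures $\zeta_n\le\tau$ with $\zeta_n\to\tau$ and $|e_n|\to0$, where $e_n=(\operatorname{div}\zeta_n-\nu)^+$. Put $m_n=\nu+e_n+\zeta_n\mathcal P\ge\bar\zeta_n$. Let $R_n$ be the matrix of $[\zeta_n,m_n]$, and let $G_n=G[R_n]$. Then
$$m_n=\nu+e_n+m_nR_n,$$
so $\nu G_n\le m_n$. By (1), $m_n\to\bar\tau$ and $\liminf R_n\ge P^\tau$.

Fix $y$ with $\bar\tau(y)>0$. It is accessible from $\nu$ under $P^\tau$, by Lemma 2.1(iv) for $\rho$ and the bounds $\epsilon\rho\le\tau\le C\rho$, $\nu\ge\epsilon\beta$. By Lemma 2.1(ii), $G_n(y,y)$ is bounded for large $n$. For such $n$ we have $m_nG_n(y)<\infty$, because $|m_n|<\infty$, and so $m_nR_n^k(y)\to0$ as $k\to\infty$. Therefore
$$m_n(y)-\nu G_n(y)=e_nG_n(y)\le|e_n|\,G_n(y,y)\to0.$$
The rules $[\zeta_n,m_n]$ started from $\nu$ thus have occupation measures $\zeta_n'\le\zeta_n$ with $\|\zeta_n'\|\to\|\tau\|$.

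*Step 3: concatenation.* Choose one of these rules with $\|\zeta'\|\ge\|\tau\|/2$. In a first phase, run it with probability $1/2$, and otherwise stop at once. The phase has finite expected length, and the law $\nu_1$ of the state where it stops is at least $\nu/2$. The remainder $\tau_1=\tau-\zeta'/2$ lies in $\mathbf Q(\nu_1)$ and satisfies
$$\tau_1\ge\tau/2,\qquad J_{\tau_1}=J_\tau,\qquad \|\tau_1\|\le\tfrac34\|\tau\|.$$
We may therefore repeat the construction, obtaining $(\tau_k,\nu_k)$ with $\tau_k\to0$.

Run the phases one after another. The event that the process is at $x$ and all later phases are empty has mass at most $\liminf\nu_k(x)\le\lim\bar\tau_k(x)=0$. So the phases define a policy, and its occupation measure is $\tau$. ■

## 4 Approximation by stationary policies

Lemma 2.2 gives stationary occupation measures close to $\rho$. They need not be usable in a mixture, because what is left of $\rho$ may have negative flux. This section removes that obstacle. Throughout it, $\theta_\rho$ is purely atomic, and $\rho'\in\mathbf Q(\beta)$ is a flow with
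$$\kappa\rho\preceq\rho'\preceq C\rho\qquad\text{for some }\kappa,C>0.\tag{2}$$

We first find a stationary flow with the right flux, at the price of stopping a small amount of mass.

**Lemma 4.1** *(A stationary subflow)* For $0<\epsilon<1$ there are flows $\sigma=\sigma_\epsilon$ such that

(i) $\sigma\le(1-\epsilon)\rho'$ and $J_\sigma\le J_{\rho'}$;

(ii) $\operatorname{div}\sigma=\beta-\nu$, where $\nu\ge\epsilon\beta$ and $|\nu|\le3\epsilon$;

(iii) $\bar\sigma\le\beta G^\sigma\le\bar\rho'$;

(iv) $\sigma_\epsilon\to\rho'$ in $\mathcal B$ as $\epsilon\to0$.

**Proof:** By Lemma 3.3, $\rho'=f(\beta,u')$ for some $u'$. Let $\theta'$ be its exit law. Apply (2) and Lemma 3.2(i) to the polynomials $z_jq(z)$ with $q\ge0$ on the cube. By the Stone–Weierstrass theorem, $z_j\theta'\le Cz_j\theta_\rho$ for all $j$. Hence $\theta'$ is purely atomic. Choose a finite set $Y$ of its atoms with $\theta'(Y)>1-\epsilon$.

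Fix a metric on the cube. On the event $\{\phi_\infty\in Y\}$, the trajectory visits only finitely many states with $\operatorname{dist}(\phi(x),Y)\ge1/k$. Choose a finite set $F_k$ that contains all these states, except on a part of this event of probability at most $\epsilon2^{-k}$. Put
$$Z=\bigcap_{k\ge1}\big(F_k\cup\{x:\operatorname{dist}(\phi(x),Y)<1/k\}\big),$$
and let $S$ be the hitting time of $\mathbf X\setminus Z$. Then $P^{u'}_\beta(S<\infty)\le2\epsilon$. Let $\rho^Z$ be the occupation measure of $u'$ stopped at $S$.

Apply Lemma 2.2 to the MDP on $Z$ in which leaving $Z$ counts as termination. We obtain stationary policies whose occupation measures $\sigma^T$, stopped at $S$, satisfy $\sigma^T\le\rho^Z$ and $\sigma^T\to\rho^Z$. Their stopping laws are
$$\nu^T=(\beta+\sigma^T\mathcal P)1_{\mathbf X\setminus Z}.$$
These are dominated by the stopping law of $u'$ and converge to it. Hence $|\nu^T|\le2\epsilon$, and $J_{\sigma^T}(v)\to J_{\rho^Z}(v)$ for all $v\in\mathcal V$.

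A trajectory that stays in $Z$ forever and visits each state finitely often has $\operatorname{dist}(\phi(X_t),Y)\to0$. So $\theta_{\sigma^T}$ and $\theta_{\rho^Z}$ are carried by $Y\cup\{0\}$. For $z\in Y\setminus\{0\}$, use Lemma 3.2(i) with a polynomial equal to $1$ at $z$ and to $0$ on the rest of $Y\cup\{0\}$. It gives
$$\theta_{\sigma^T}(\{z\})\to\theta_{\rho^Z}(\{z\})\le\theta'(\{z\}).$$
Since $\theta'(\{z\})>0$, we can choose $T$ such that $(1-\epsilon)\theta_{\sigma^T}\le\theta'$ off $0$ and $\|\rho^Z-\sigma^T\|\le\epsilon$.

Set $\sigma=(1-\epsilon)\sigma^T$. Then $J_\sigma(v_j)\le J_{\rho'}(v_j)$ for all $j$, which proves (i). Part (ii) holds with $\nu=\epsilon\beta+(1-\epsilon)\nu^T$. Part (iii) follows from
$$\beta G^\sigma=\bar\sigma^T+\nu^T=\beta+\sigma^T\mathcal P\le\bar\rho'.$$
Finally, $\|\rho'-\rho^Z\|\le E^{u'}_\beta[\sum_tr(X_t);\,S<\infty]$. This tends to $0$ with $\epsilon$, because the sum is integrable, and (iv) follows. ■

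The stopped mass $\nu$ must now be sent on. Although it is small, it may generate very many visits and so change the action frequencies completely. To control this, we enlarge all capacities slightly and use the actions of $\sigma$ first.

**Lemma 4.2** *(Filling)* Let $\sigma$ and $\nu$ be as in Lemma 4.1. Let $\eta>0$ and $\gamma=1+\eta$. There is $\xi\in\mathbf Q(\beta)$ with $\xi\ge\sigma$, $0\preceq\xi\preceq\gamma\rho'$, and
$$\beta G^\xi(y)\ge\bar\sigma(y)-\frac\gamma\eta\,|\nu|\,G^\sigma(y,y),\qquad y\in\mathbf X.\tag{3}$$

**Proof:** Write $s=\bar\sigma$ and $P=P^\sigma$. Then $s+\nu=\beta+sP$, and $sP^k\to0$ by Lemmas 4.1(iii) and 2.1(i).

By Lemma 3.3, $\tau=\rho'-\sigma$ is the occupation measure of a policy started from $\nu$. Let $\tau_n$ be its occupation measure up to time $n$, and $\nu_n$ the law of its state at time $n+1$. Then $\operatorname{div}\tau_n=\nu-\nu_n$ and $\nu_n\to0$ pointwise. By Lemma 3.1(ii), $\langle\nu_n,v\rangle\to J_\tau(v)$ for $v\in\mathcal V$.

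*Step 1: a fixed point.* Fix $n$. For $m:\mathbf X\to[0,\infty)$ put
$$p(m)=m\wedge\gamma s,\qquad q(m)=(m-\gamma s)^+\wedge\gamma\bar\tau_n,\qquad \Phi(m)=\beta+p(m)P+q(m)P^{\tau_n}.$$
The map $\Phi$ is monotone, $\Phi(s)\ge s$, and
$$\Phi(m)\le\gamma(\beta+sP+\tau_n\mathcal P)=\gamma(s+\bar\tau_n+\nu_n).$$
Its iterates from $s$ therefore increase to a fixed point $m_n$. Write $p_n=p(m_n)$, $q_n=q(m_n)$ and $\ell_n=m_n-p_n-q_n$. Then $s\le p_n\le\gamma s$ and $0\le\ell_n\le\gamma\nu_n$. Define
$$\sigma_n'=(p_n/s)\,\sigma,\qquad \tau_n'=(q_n/\bar\tau_n)\,\tau_n,\qquad \xi_n=\sigma_n'+\tau_n'.$$
We have $\sigma\le\xi_n\le\gamma\rho'$ and $\operatorname{div}\xi_n=\beta-\ell_n$.

*Step 2: the flux.* Since $\tau_n'$ has finite mass, $\sigma_n'$ and $\gamma\sigma-\sigma_n'$ are flows. Both have marginals at most $\gamma s$ and matrices at most $P$, so Lemma 3.1(iv) applies to both. Hence $0\le J_{\xi_n}\le\gamma J_\sigma$. For $0\le v\in\mathcal V$ this gives
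$$0\le\langle\beta,v\rangle-\langle\xi_n,\Delta v\rangle\le\gamma J_\sigma(v)+\gamma\langle\nu_n,v\rangle.\tag{4}$$

*Step 3: the unused capacity.* Put $d_n=\gamma s-p_n$ and $\mu_n=\eta\beta+d_nP-d_n$. We claim that $\mu_n\ge0$. This is clear where $d_n=0$. Where $d_n>0$ we have $p_n=m_n\ge\beta+p_nP$, and the claim follows on subtracting this from $\gamma s\le\gamma\beta+\gamma sP$.

Computing divergences gives
$$\mu_n=\gamma\nu-\ell_n-\operatorname{div}\tau_n'.$$
The sum of $\operatorname{div}\tau_n'$ over $\mathbf X$ is nonnegative, so $|\mu_n|\le\gamma|\nu|$. Iterating $d_n+\mu_n=\eta\beta+d_nP$ yields $d_n+\mu_nG^\sigma\ge\eta\beta G^\sigma\ge\eta s$. Thus
$$d_n\le\eta\beta+d_nP,\qquad d_n(y)\ge\eta s(y)-\gamma|\nu|\,G^\sigma(y,y).\tag{5}$$

*Step 4: the limit.* Along a subsequence, $p_n\to p$ and $q_n\to q$ pointwise. Then $\xi_n$ converges in $\mathcal B$ to
$$\xi=(p/s)\,\sigma+(q/\bar\tau)\,\tau.$$
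By (1) and (4), $\xi\in\mathbf Q(\beta)$, $\xi\ge\sigma$ and $0\preceq\xi\preceq\gamma\rho'$. By dominated convergence, $d=\gamma s-p$ satisfies (5).

Where $d(x)>0$ we have $q(x)=0$ and $p(x)\ge s(x)>0$, so row $x$ of $P^\xi$ equals row $x$ of $P$. Let $\tilde P$ keep these rows and be zero elsewhere. Then $d\le\eta\beta+d\tilde P$, with $\tilde P\le P^\xi$ and $\tilde P\le P$. Iterating,
$$d\le\eta\beta G^\xi+\gamma sP^k\qquad\text{for all }k.$$
Let $k\to\infty$ and use the lower bound in (5). ■

## 5 Mixtures of two stationary policies

**Theorem 5.1** *(Two stationary policies)* Let $u$ be a transient policy. Assume (A1) or (A2); in particular, it suffices that $u$ terminates almost surely. Then for every $\lambda\in(0,1)$ there are $w^1,w^2\in U_S$ with
$$f(\beta,u)=\lambda f(\beta,w^1)+(1-\lambda)f(\beta,w^2).$$

**Proof:** Let $\rho=f(\beta,u)$. By Lemma 3.2, $\theta_\rho$ is purely atomic. Put
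$$\mathcal C_\lambda=\{\xi\in\mathbf Q(\beta):0\preceq\lambda\xi\preceq\rho\}.$$
This convex set contains $\rho$. By (1) it is closed in $\mathcal B$, hence complete. On it define the *defect*
$$D(\xi)=\|\xi\|-\langle\beta G^\xi,r\rangle.$$
By Lemma 2.1(iii), $D(\xi)\ge0$, with equality exactly when $\xi=f(\beta,w(\xi))$. By (1) and Fatou's lemma, $D$ is upper semicontinuous. Thus $\{D<\delta\}$ is open in $\mathcal C_\lambda$ for every $\delta>0$. We show that it is dense.

Take $\xi_0\in\mathcal C_\lambda$ and a small $\kappa>0$, and put $\rho'=(1-\kappa)\xi_0+\kappa\rho$. Then $\rho'$ is close to $\xi_0$ and satisfies (2). Moreover
$$\lambda\rho'\preceq(1-\kappa+\kappa\lambda)\rho,$$
so $\lambda(1+\eta)\rho'\preceq\rho$ for all small $\eta>0$. Fix such an $\eta$. Lemma 4.2, applied to $\sigma_\epsilon$, gives measures $\xi_\epsilon\in\mathcal C_\lambda$.

Let $\epsilon\to0$ along a sequence. By Lemma 4.1(iii) and (iv), by (1), and by Lemma 2.1(ii) and (iv), $G^{\sigma_\epsilon}(y,y)$ is eventually bounded for each $y$ with $\bar\rho'(y)>0$. So (3) gives $\liminf\beta G^{\xi_\epsilon}\ge\bar\rho'$. Since $\sigma_\epsilon\le\xi_\epsilon\le(1+\eta)\rho'$, we conclude that
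$$\limsup D(\xi_\epsilon)\le\eta\|\rho'\|,\qquad \limsup\|\xi_\epsilon-\rho'\|\le\eta\|\rho'\|.$$
As $\kappa$ and then $\eta$ may be taken arbitrarily small, density follows.

By Baire's theorem, $\{D=0\}$ is a dense $G_\delta$ subset of $\mathcal C_\lambda$. The same is true in $\mathcal C_{1-\lambda}$. The map
$$\xi\mapsto\xi^*=(\rho-\lambda\xi)/(1-\lambda)$$
is a homeomorphism of $\mathcal C_\lambda$ onto $\mathcal C_{1-\lambda}$. Hence some $\xi$ has $D(\xi)=D(\xi^*)=0$. Take $w^1=w(\xi)$ and $w^2=w(\xi^*)$. ■

For an immediate cost $c$ that is nonnegative or $f(\beta,u)$-integrable, the total cost is $C_{tc}(\beta,u)=\langle f(\beta,u),c\rangle$.

**Corollary 5.1** *(Costs, termination and completeness)*

(i) Under the assumptions of Theorem 5.1, one lottery between two stationary policies has the same total cost as $u$ for all such $c$ simultaneously.

(ii) If $u$ is transient and terminates almost surely, then for every $\epsilon>0$ there is an almost surely terminating $w\in U_S$ with $f(\beta,w)\le(1+\epsilon)f(\beta,u)$.

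(iii) In a transient MDP satisfying (A2),
$$\mathbf L(\beta)=\lambda\mathbf L_{U_S}(\beta)+(1-\lambda)\mathbf L_{U_S}(\beta)\qquad\text{for every }\lambda\in(0,1).$$
In particular, $\mathbf L_{U_S}(\beta)=\mathbf L(\beta)$ if and only if $\mathbf L_{U_S}(\beta)$ is convex.

**Proof:** Parts (i) and (iii) are immediate. For (ii), take $\lambda=1/(1+\epsilon)$ and $w=w^1$. The termination probability is the total cost for $c(x,a)=1-\sum_y\mathcal P_{xay}$. It equals $1$ for the mixture, hence for both components. ■

**Example 5.1** *(One policy is not enough)* The phenomenon is due to Feinberg and Sonin [8]; we give an instance that satisfies all our assumptions. Let $\mathbf X=\{1,2,\dots\}$ and $\beta=\delta_1$. The action *up* at $n$ terminates with probability $16^{-n}$ and otherwise leads to $n+1$. The action *down* leads to $n-1$, and terminates at $n=1$. Every return to $n$ uses *up* at $n$ or at $n-1$, so the MDP is transient.

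Let $u$ draw $N$ with $P(N=n)=2^{-n}$, climb to $N$, make $4^N$ round trips to $N+1$, and then descend. It terminates almost surely, and its occupation measure $\rho$ satisfies
$$\rho(n,\textit{up})\ge2^n\big(1-\tfrac1{15}-4^{-n}\big),\qquad \rho(n,\textit{down})\le2^{n-1}+1.$$
The only stationary policy that could have occupation measure $\rho$ is $w(\rho)$. At all large $n$ it moves up with probability at least $3/5$, and the termination probabilities are summable. So it survives forever with positive probability, and $\rho\notin\mathbf L_{U_S}(\beta)$. By Corollary 5.1(iii), $\mathbf L_{U_S}(\beta)$ is not convex.

**Remark 5.1** *(Transience is needed)* Take states $1,\dots,n$ with actions *stay* and *advance*, where advancing from $n$ terminates. Under a stationary policy started at $1$, the expected numbers of advances form one of the $n+1$ affinely independent vectors $(1,\dots,1,0,\dots,0)$. Their average requires $n+1$ stationary policies, although (A2) holds.

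## 6 Mixtures of many stationary policies

The states are now the finite words $x=(i_1,\dots,i_n)$ with $1\le i_j\le2^j$. The initial state is the empty word, and there is no termination. Let $p_n$ be the probability vector on $\{1,\dots,2^n\}$ with $p_n(i+1)=2^np_n(i)$. At a word $x$ of length $n-1$ the actions are:

- $\mathsf e$ (*even*): move to the child $xi$ with probability $2^{-n}$;
- $\mathsf s$ (*skew*): move to the child $xi$ with probability $p_n(i)$;
- $\mathsf b$ (*back*): move to the parent. This is allowed only if $x$ is nonempty and its last letter is not $1$.

Each forward move from $x$ enters $x1$ with probability at least $p_n(1)$, and then $x$ is never visited again. So, under any policy and from any initial state, the expected number of forward moves from $x$ is at most $1/p_n(1)$. Forward and backward crossings of an edge alternate, so the MDP is transient. Almost every trajectory converges to an infinite word $\omega$, whose prefix of length $n$ we denote by $\omega^n$.

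For a measure $\xi$ and a word $xi$ of length $n$, put
$$F_\xi(xi)=2^{-n}\xi(x,\mathsf e)+p_n(i)\,\xi(x,\mathsf s),\qquad h_\xi(xi)=F_\xi(xi)-\xi(xi,\mathsf b).$$
If $\xi$ is an occupation measure, then $F_\xi(x)$ is the expected number of entries into $x$ from its parent, and
$$h_\xi(x)=P(\omega\text{ begins with }x)\ge0.\tag{6}$$

Let $\pi$ be the law of an infinite word with independent uniform letters, and let $\pi(x)$ be the probability that it begins with $x$. For $\mathbf a=(\alpha_n)\in[0,1]^{\mathbb N}$ and $x$ of length $n-1$, define
$$\begin{aligned}
\rho_{\mathbf a}(x,\mathsf e)&=\alpha_n\,\pi(x),\\
\rho_{\mathbf a}(x,\mathsf s)&=(1-\alpha_n)\,\pi(x)\,2^{-n}/p_n(1),\\
\rho_{\mathbf a}(xi,\mathsf b)&=(1-\alpha_n)\,\pi(xi)\,\big(p_n(i)/p_n(1)-1\big).
\end{aligned}\tag{7}$$
Then $h_{\rho_{\mathbf a}}=\pi$. Since $\pi(x)=\sum_i\pi(xi)$, it follows that $\rho_{\mathbf a}\in\mathbf Q(\beta)$. We write $\rho_\alpha$ when $\alpha_n=\alpha$ for all $n$.

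**Lemma 6.1** *(Realizing the measures (7))*

(i) For every $\alpha\in[0,1]$, $\rho_\alpha$ is the occupation measure of an initial lottery over stationary deterministic policies.

(ii) If $\alpha_n=1$ for infinitely many $n$, then $\rho_{\mathbf a}\in\mathbf L_{U_S}(\beta)$.

**Proof:** (i) We have $\rho_\alpha=\alpha\rho_1+(1-\alpha)\rho_0$, and $\rho_1$ is obtained by always using $\mathsf e$. For $\rho_0$, put $s_n(l)=\sum_{i\le l}p_n(i)$, and draw independent thresholds $I_n$ with
$$P(I_n=l)=2^{-n}s_n(l)\Big(\frac1{p_n(l)}-\frac1{p_n(l+1)}\Big),\qquad 1\le l\le2^n,$$
where $1/p_n(2^n+1)$ is read as $0$. These weights satisfy
$$\sum_{l\ge i}\frac{P(I_n=l)}{s_n(l)}=\frac{2^{-n}}{p_n(i)}.\tag{8}$$
Multiplying (8) by $p_n(i)$ and summing over $i$ shows that they sum to $1$.

Use $\mathsf b$ at a word of length $n$ whose last letter exceeds $I_n$, and use $\mathsf s$ elsewhere. The policy samples letters from $p_n$ until it obtains one that is at most $I_n$. By (8), the accepted letters are independent and uniform, and the mean number of trials at level $n$ is $2^{-n}/p_n(1)$. This gives the first two lines of (7) with $\alpha_n=0$, and (6) gives the third.

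(ii) Let $\xi=\rho_{\mathbf a}$ and $g=\bar\xi-\beta G^\xi$, so that $g=gP^\xi$. If $\alpha_n=1$, then $P^\xi$ has no transition from outside into the finite set $\Lambda$ of words shorter than $n$. So $g|_\Lambda$ is invariant for the restriction of $P^\xi$ to $\Lambda$. The powers of that finite matrix tend to zero, by transience. Hence $g|_\Lambda=0$, and these sets $\Lambda$ exhaust $\mathbf X$. ■

**Lemma 6.2** *(A necessary condition for stationarity)* If $\xi=f(\beta,w)$ with $w\in U_S$, then
$$\sum_n\frac{h_\xi(\omega^n)}{F_\xi(\omega^n)}=\infty\qquad P^w_\beta\text{-almost surely}.$$

**Proof:** Let $q(x)$ be the probability that the chain started at $x$ never visits the parent of $x$. The word $\omega$ begins with $x$ exactly when some entry into $x$ from its parent, necessarily unique, is followed by no return. By the Markov property, $h_\xi(x)=F_\xi(x)q(x)$.

Let $H_y(x)$ be the probability of visiting $y$ from $x$. Then $H_y(X_t)$ is a nonnegative supermartingale, and its mean tends to zero by transience. So almost surely $H_y(X_t)\to0$ for all $y$. The trajectory passes through every $\omega^m$. Hence, for every $n$,
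$$\prod_{n<j\le m}\big(1-q(\omega^j)\big)=H_{\omega^n}(\omega^m)\to0\qquad(m\to\infty).$$
This forces $\sum_jq(\omega^j)=\infty$. ■

**Theorem 6.1** *(The admissible weights)* In the transient MDP above, let $\alpha\in[0,1]$.

(i) If $\rho_\alpha=\lambda f(\beta,w)+(1-\lambda)f(\beta,u)$ with $\lambda\in[0,1]$, $w\in U_S$ and $u$ any policy, then $\lambda\le\alpha$.

(ii) Let $(\lambda_j)$ be a finite or countable family of positive numbers with sum $1$. There are $w^j\in U_S$ with $\rho_\alpha=\sum_j\lambda_jf(\beta,w^j)$ if and only if $\lambda_j\le\alpha$ for all $j$.

(iii) For $\alpha>0$, the least number of stationary policies in a mixture with occupation measure $\rho_\alpha$ is $\lceil1/\alpha\rceil$. The occupation measure $\rho_0$ is not that of any countable mixture of stationary policies.

**Proof:** (i) Suppose that $\lambda>\alpha$, and put $\xi=\lambda f(\beta,w)$. Applying (6) to $w$ and to $u$ gives $0\le h_\xi\le\pi$. Let $M(x)=h_\xi(x)/\pi(x)$. Under $\pi$, $M(\omega^n)$ is a martingale with values in $[0,1]$ and mean $\lambda$. Let $M_\infty$ be its limit. The law of $\omega$ under $w$ is then $\lambda^{-1}M_\infty\pi$. Choose $\delta>0$ such that the event $B=\{M_\infty>\alpha+\delta\}$ has $\pi(B)>0$. It also has positive probability under $w$.

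Call a nonempty word $x$ *heavy* if $M(x)\ge\alpha+\delta$. Let $xi$ be heavy, of length $n$. Since $F_\xi\ge h_\xi$ and $\xi(x,\mathsf e)\le\alpha\pi(x)$,
$$p_n(i)\,\xi(x,\mathsf s)\ge h_\xi(xi)-\alpha\pi(xi)\ge\delta\,\pi(xi).$$
Every sibling $xj$ with $j>i$ therefore satisfies
$$F_\xi(xj)\ge p_n(j)\,\xi(x,\mathsf s)\ge2^n\delta\,\pi(xj)\ge2^n\delta\,h_\xi(xj).\tag{9}$$

The $\pi$-probability that $\omega^n$ is the first heavy child of its parent is at most $2^{-n}$. By the Borel–Cantelli lemma, this almost surely happens only finitely often. On $B$, the word $\omega^n$ is heavy for all large $n$. So, almost surely on $B$, it has an earlier heavy sibling for all large $n$, and (9) gives
$$\sum_n\frac{h_\xi(\omega^n)}{F_\xi(\omega^n)}<\infty.$$
The factor $\lambda$ does not affect these ratios, so this contradicts Lemma 6.2.

(ii) Necessity follows from (i). For sufficiency, the case of a single weight is $\alpha=1$, which is clear. Otherwise all $\lambda_j<1$. Assign an index $j(n)$ to each level $n$, so that every index is used infinitely often. Define $\mathbf a^j=(\alpha^j_n)_n$ by
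$$\alpha^j_n=1\quad\text{if }j=j(n),\qquad \alpha^j_n=\frac{\alpha-\lambda_{j(n)}}{1-\lambda_{j(n)}}\quad\text{otherwise}.$$
These numbers lie in $[0,1]$, and $\sum_j\lambda_j\alpha^j_n=\alpha$. As (7) is affine in $\mathbf a$, we get $\rho_\alpha=\sum_j\lambda_j\rho_{\mathbf a^j}$. Each $\rho_{\mathbf a^j}$ lies in $\mathbf L_{U_S}(\beta)$ by Lemma 6.1(ii).

(iii) This follows from (ii) and Lemma 6.1(i). ■

**Corollary 6.1** *(Dimension two)* There is a transient MDP on $\mathbb N^2$, with at most three actions per state and jumps of at most $3$ in each coordinate, that has a segment of occupation measures satisfying Theorem 6.1.

**Proof:** We modify the tree MDP by adding states that have a single action. Replace the lottery of each action by a finite binary tree of such states. Merge the arcs entering each original state through another finite binary tree. Every vertex of the resulting graph meets at most four arcs.

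Number the vertices $m=0,1,\dots$ and the arcs $e=1,2,\dots$. Place vertex $m$ at $(4m,0)$, and give its arcs distinct columns among $4m,\dots,4m+3$. Replace arc $e$ by a deterministic path that climbs its tail column through the heights $2,4,\dots,2e$, follows the row $2e+1$ to its head column, and descends through $2e,\dots,4,2$. These paths are disjoint, and all jumps have the stated size. Unused points terminate at once.

The added states offer no choice. Each passage between original states is finite, has no repetitions, and is determined by the original transition. So policies of the two models correspond, and so do stationary policies. The occupation of an added state is a fixed finite linear combination of occupations of original state-action pairs. Transience and all the mixture identities are therefore the same in both models. ■
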